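# Nearly tight iteration bounds for the geometric approach to the 2-facility location problem in the plane with block norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maier (2015) solves the planar 2-facility median problem, with $M$ demand points per facility and a block norm with $R$ extreme points, by moving a flow vector through two overlaid polygon grids. Her first algorithm follows an improving direction. Since it might zigzag, its number of iterations was only bounded by $\mathcal O(M^4R^4)$. We prove that it always stops after $\mathcal O(M^3R^3\log R)$ iterations. For all $M\ge7$ and all even $R\ge10$ we construct an instance, with a norm depending on $M$ and $R$, on which it needs $\Omega(M^3R^3)$ iterations. For each fixed even $R\ge10$, the worst case over all norms is therefore $\Theta(M^3)$. In the same range of $M$ and $R$, every rule for choosing the directions needs $\Omega(M^2R^2)$ update steps in the worst case, provided the starting point is independent of the demand data. In particular, the iteration bound of Maier's second, hybrid algorithm is tight in this range.

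**Keywords:** block norm, multi-facility location, steepest descent, zigzagging, lower bound

## 1 Introduction

The dynamic location problem of Maier and Hamacher (2015) with two time-steps is a static problem with two interacting facilities. For block norms, Maier (2015) gave two combinatorial algorithms for it. Both move the flow between the facilities through two polygon grids, one for each facility. Such grids were found independently by Wagner (2015).

The first algorithm, here called the *descent algorithm*, reduces the violation of the optimality conditions in each step. Each grid has $\mathcal O(M^2R^2)$ faces, but a face might be visited repeatedly. Maier therefore counts pairs of faces and obtains $\mathcal O(M^4R^4)$ iterations. She designed the second, *hybrid algorithm* to avoid this zigzagging, and it takes $\mathcal O(M^2R^2)$ iterations. We know of no earlier lower bound for either algorithm and of no better upper bound.

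We show that for $M\ge7$ and $R\ge10$ zigzagging costs a factor $MR$ in the worst case, up to a factor $\log R$. In Section 2 the descent algorithm is identified with the gradient flow of a convex piecewise linear function in the plane.

Section 3 proves the upper bound $\mathcal O(M^3R^3\log R)$. We use the known fact that convex gradient curves are self-contracted, see Manselli and Pucci (1991) and Daniilidis et al. (2010). The latter also show that such curves can spiral, and spirals are the main difficulty here. We bound their number of turns by counting geometric scales. This idea resembles the use of a lemma of Goemans in Radzik (1992), but our count comes from a three-dimensional polyhedron.

Section 4 gives the lower bounds: $\Omega(M^3R^3)$ for the descent algorithm and $\Omega(M^2R^2)$ for arbitrary directions from a prescribed starting point. One ingredient is Eppstein's zonotope with a planar section of quadratic size, which builds on Bern et al. (1995) and was extended to higher dimensions by Rörig et al. (2009). We realize it with demand points and use the other facility to drive the algorithm through it $\Omega(MR)$ times. The last section lists the questions that remain.

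## 2 Problem definition

Let $\gamma$ be a block norm whose unit ball $B$ has $R$ extreme points, and let $B^\circ$ be the polar set. A centrally symmetric polygon is a sum of segments, so

$$\gamma(x)=\sum_{r=1}^{R/2}|\langle a_r,x\rangle| \tag{1}$$

with pairwise non-parallel vectors $a_r$. Conversely, every such sum with at least two terms is a block norm with $R$ extreme points. Given demand points $d_{tm}\in\mathbb R^2$ and weights $w_{tm},v>0$, the problem is

$$\min_{x_1,x_2\in\mathbb R^2}F_1(x_1)+F_2(x_2)+v\gamma(x_1-x_2),\qquad F_t(x):=\sum_{m=1}^Mw_{tm}\gamma(x-d_{tm}). \tag{2}$$

Demand points may coincide, so an instance with fewer than $M$ points can be filled up by splitting a weight.

Problem (2) is a linear program (Ward and Wendell (1985)). By (1) it is also an $\ell_1$ regression problem in four unknowns, to which the linear-time method of Zemel (1984) applies. Our lower bounds concern the geometric approach, not the complexity of (2) itself.

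We write $\|\cdot\|$ for the Euclidean norm, $ri$ for the relative interior and $K(p)$ for the normal cone of $B^\circ$ at $p$. For conjugates and subdifferentials of polyhedral functions we refer to Rockafellar (1997).

**Definition 2.1.** A *median function* is a function $f(x)=\sum_mw_m\gamma(x-d_m)$ with at most $M$ terms and positive weights. Its *construction lines* $\langle a_r,x-d_m\rangle=0$ divide the plane into cells, edges and vertices. The sets $\partial f(x)$ form its *dual grid*. If $x$ is in the relative interior of an edge, the segment $\partial f(x)$ is a *dual edge*.

There are at most $N:=MR/2$ construction lines and hence at most $N^2$ dual edges. The polygons $\partial f(x)$, with $x$ a vertex, tile $\operatorname{dom}f^*=(\sum_mw_m)B^\circ$. Their sides are the dual edges, which have disjoint relative interiors. The conjugate $f^*$ is affine on each $\partial f(x)$, and $q\in\partial f(x)$ is equivalent to $x\in\partial f^*(q)$. In the terminology of Maier (2015, Remark 3.8 and Definition 4.8), the sets $\partial F_t(x)$ are the closed divergence sets, and $\partial F_t^*(q)$ is the geometric object $\mathsf{GO}_t(q)$.

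Put $f_1(x):=F_1(-x)$ and $f_2:=F_2$. Any two median functions arise in this way. Let $h_t:=f_t^*$ for $t=1,2$, let $h_0$ be $0$ on $vB^\circ$ and $+\infty$ elsewhere, and define

$$H:=h_0+h_1+h_2 .$$

With $G_1=\partial F_1^*(-q)$ and $G_2=\partial F_2^*(q)$, the sum rule gives

$$-\partial H(q)=G_1-\bigl(G_2+K(q/v)\bigr). \tag{3}$$

Thus $q$ minimizes $H$ exactly if $G_1$ meets $G_2+K(q/v)$. This is the optimality condition of Lefebvre et al. (1990) that both algorithms test.

**Definition 2.2.** A *walk* is a sequence of *iterates* $q^0,q^1,\dots$ such that $H$ is finite and affine on each *step* $[q^k,q^{k+1}]$. By convexity, each $h_i$ is then affine on each step.

Maier's update step in a direction $z$ takes the faces $\bar G_1\subset G_1$ and $\bar G_2\subset G_2$ on which $\langle\cdot,-z\rangle$ and $\langle\cdot,z\rangle$ are maximal. It moves $q$ along $z$ as long as $q\in vB^\circ$ and the points $-q$ and $q$ stay in the closed divergence sets of $\bar G_1$ and $\bar G_2$. One update step is one *iteration*.

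- The **descent algorithm** (her Algorithm 4.1) starts at $q^0=0$. It uses $z=\bar x_1-\bar x_2$ for a closest pair $\bar x_1\in G_1$, $\bar x_2\in G_2+K(q/v)$, and stops when $z=0$.
- The **hybrid algorithm** (her Algorithm 4.4) makes update steps if both total weights are at least $v$. It starts at a fixed extreme point of $vB^\circ$ and follows the boundary until it reaches a minimizer of $H$ or completes the tour.

**Lemma 2.3.** *An update step moves from $q$ to $q+\lambda z$, where $\lambda$ is maximal such that $H$ is finite and affine on $[q,q+\lambda z]$. In the descent algorithm, $z$ is the shortest vector in $-\partial H(q)$.*

*Proof.* Let $x$ be in the relative interior of the face of $\partial h_t(q)$ that maximizes $\langle\cdot,z\rangle$. The derivative of $h_t$ at $q$ in direction $z$ is $\langle x,z\rangle$. Hence $h_t$ is finite and affine on $[q,q+\lambda z]$ exactly if $x\in\partial h_t(q+\lambda z)$, that is, if $q+\lambda z\in\partial f_t(x)$. This is the condition in the update step. The second claim follows from (3). □

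## 3 Geometric properties of the descent path

Let $q^{k+1}=q^k+\lambda_kz^k$ be the iterates of the descent algorithm. The *descent path* $q(\tau)$ moves with velocity $z^k$ for time $\lambda_k$, $k=0,1,\dots$, and rests after termination. The first lemma collects standard facts on gradient flows, cf. Brézis (1973) and Daniilidis et al. (2010).

**Lemma 3.1.**

*(i) For $p\in[q^k,q^{k+1}]$ we have $-z^k\in\partial H(p)$. This subgradient maximizes $\langle\cdot,z^k\rangle$ over $\partial H(p)$ if $p\ne q^{k+1}$, and it maximizes $\langle\cdot,-z^k\rangle$ if $p\neq q^k$. Along the step, $H$ decreases by $\|z^k\|$ per unit of length.*

*(ii) $\langle z^k,z^{k+1}\rangle\ge\|z^{k+1}\|^2$ and $\|z^{k+1}\|<\|z^k\|$.*

*(iii) If $\tau_1\le\tau_2\le\tau_3$, then $\|q(\tau_2)-q(\tau_3)\|\le\|q(\tau_1)-q(\tau_3)\|$.*

*Proof.* Since $-z^k$ is the shortest subgradient at $q^k$, the derivative of $H$ in direction $z^k$ is $-\|z^k\|^2$. On the step, $H$ therefore agrees with its affine minorant $H(q^k)-\langle z^k,\cdot-q^k\rangle$. This gives (i), because directional derivatives are maxima over the subdifferential.

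In particular $z^k\in-\partial H(q^{k+1})$. The shortest vector of this convex set is $z^{k+1}$, and $z^{k+1}\ne z^k$ by the maximality of $\lambda_k$. This gives (ii).

For almost all $\tau<\tau_3$, the derivative of $\frac12\|q(\tau)-q(\tau_3)\|^2$ is at most $H(q(\tau_3))-H(q(\tau))\le0$ by (i). This gives (iii). □

By (i) the path never returns to a point it has left. By (ii) the algorithm terminates, since $H$ has only finitely many different subdifferentials.

Next we show that a large rotation of the velocity reduces the speed. Put

$$\delta:=\frac1{2R^2}.$$

**Lemma 3.2.** *If the nonzero vectors $z^i,\dots,z^j$ lie in no closed half-plane bounded by a line through $0$, then $\|z^j\|\le(1-\delta)\|z^i\|$.*

*Proof.* By Lemma 3.1(ii) we can choose polar angles $\theta_k$ of $z^k$ with $|\theta_{k+1}-\theta_k|<\pi/2$. By assumption, $[\min\theta_k,\max\theta_k]$ is longer than $\pi$. The angles of the vectors $\pm a_r$ leave a gap of length at least $2\pi/R$, which recurs with period $\pi$. Hence $[\min\theta_k,\max\theta_k]$ contains an open interval $\Theta$ of length $\pi/R$ that is free of these angles.

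Let $\beta=\pi/(3R)$, so that $\cos\beta\le1-\delta$. If $|\theta_{k+1}-\theta_k|\ge\beta$ for some $k$, then $\|z^{k+1}\|\le\|z^k\|\cos\beta$ by Lemma 3.1(ii), and we are done. Otherwise the angles pass through $\Theta$ in steps shorter than $\beta$. Then there are $k<l$ with $\theta_k,\dots,\theta_l\in\Theta$ and $|\theta_l-\theta_k|\ge\beta$.

Each of the three summands in (3) is an intersection of half-planes with normals among the $\pm a_r$. The maximizers of $\langle\cdot,u\rangle$ over a summand, and hence over the sum, are thus the same for all $u$ with angle in $\Theta$. For $k\le n<l$, Lemma 3.1(i) now shows that $z^n$ maximizes $\langle\cdot,z^l\rangle$ over $-\partial H(q^{n+1})$. So $\langle z^{n+1},z^l\rangle\le\langle z^n,z^l\rangle$, and

$$\|z^l\|^2\le\langle z^k,z^l\rangle\le\|z^k\|\,\|z^l\|\cos\beta .$$

Since the speed never increases, the claim follows. □

The next lemma limits the number of scales through which a position and a slope can pass simultaneously along a line in a dual grid.

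**Lemma 3.3.** *Let $f$ be a median function, $o\in\mathbb R^2$, $\alpha\in\mathbb R$ and $u$ a unit vector. Suppose that points $x_0,\dots,x_n$ and positive numbers $s_k,\xi_k$ satisfy*

$$o+s_ku\in\partial f(x_k),\qquad \xi_k=\langle u,x_k\rangle+\alpha\qquad(0\le k\le n),$$

$$s_k\le s_{k+1}/2,\qquad \xi_k\le(1-\delta)\xi_{k+1}\qquad(0\le k<n).$$

*Then $n=\mathcal O(MR\log R)$.*

*Proof.* Write $f=\sum_r\varphi_r$ with $\varphi_r(x)=\sum_mw_m|\langle a_r,x-d_m\rangle|$, and write $o+s_0u=\sum_rp_r$ with $p_r\in\partial\varphi_r(x_0)$. Each function

$$g_r(x):=\varphi_r(x)-\varphi_r(x_0)-\langle p_r,x-x_0\rangle$$

is nonnegative and is a maximum of at most $M+1$ affine functions. Define the convex piecewise linear functions

$$\psi(\xi):=\min_{\langle u,x\rangle+\alpha=\xi}\ \sum_rg_r(x),\qquad \chi(\xi):=\min_{\langle u,x\rangle+\alpha=\xi}\ \max_rg_r(x).$$

Then $0\le\chi\le\psi\le R\chi$ and $\psi(\xi_0)=0$. Put $\sigma_k:=s_k-s_0$. Since $\sigma_ku$ is a subgradient of $\sum_rg_r$ at $x_k$, we have $\sigma_k\in\partial\psi(\xi_k)$. Moreover, $\sigma_{k+1}\ge2\sigma_k$ and $\sigma_1>0$.

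The epigraph of $\max_rg_r$ is a polyhedron in $\mathbb R^3$ with at most $MR$ facets. By Euler's formula it has $\mathcal O(MR)$ faces. The epigraph of $\chi$ is an affine image of it, and different vertices of the image have different faces as preimages. So $\chi$ has $\mathcal O(MR)$ breakpoints.

Let $D=\mathcal O(\log R)$ be the least integer with $2^{D-2}>R/\delta^2$. It suffices to show that $\chi$ is not affine on $[\xi_k,\xi_l]$ when $l=k+D$. If it were, then $\chi(\xi_k)\ge0$ would give

$$\frac{\chi(\xi_l)}{\xi_l-\xi_k}\le\frac{\chi(\xi_{k+1})}{\xi_{k+1}-\xi_k}\le\frac{\psi(\xi_{k+1})}{\delta\xi_{k+1}}\le\frac{\sigma_{k+1}(\xi_{k+1}-\xi_0)}{\delta\xi_{k+1}}\le\frac{\sigma_{k+1}}\delta ,$$

and so $\psi(\xi_l)\le R\sigma_{k+1}\xi_l/\delta$. On the other hand,

$$\psi(\xi_l)\ge\sigma_{l-1}(\xi_l-\xi_{l-1})\ge2^{D-2}\sigma_{k+1}\,\delta\,\xi_l .$$

This contradicts the choice of $D$. □

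We say that step $k$ *arrives* at a segment $e$ if $q^{k+1}\in e$ and $z^k$ is not parallel to $e$.

**Theorem 3.4.** *Let $e\subset\operatorname{dom}H$ be a closed segment of positive length on which $h_1$ or $h_2$ is affine. Then $\mathcal O(MR\log R)$ steps arrive at $e$.*

*Proof.* By symmetry, let $h_2$ be affine on $e$. Let $L$ be the line through $e$, with unit direction $u$ and unit normal $u^\perp$. We use the following elementary fact.

(∗) If a convex function is finite and affine on a segment of $L$ of positive length, its subdifferential is the same at all relatively interior points of that segment and lies on a line parallel to $u^\perp$.

Let $X$ be the common subdifferential of $h_0+h_2$ on $ri(e)$.

We may assume that the path meets $L$. Let $o$ be its last point on $L$, and give $o+su$ the coordinate $s$. By Lemma 3.1(iii), $|s|$ does not increase over the visits of the path to $L$.

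An *excursion* is a subpath that meets $L$ exactly in its two endpoints. Every arrival, except possibly the first, ends an excursion. At most one excursion ends at $o$. Since $u$ may be replaced by $-u$, it suffices to count the excursions that end with an arrival at a point of $e$ with $s>0$. Such an excursion starts at some $s'>s$ or at some $s'<0$. We call it a *zigzag* in the first case and a *half-turn* in the second.

**Case 1: Zigzags.** The intervals $[s,s']$ of different zigzags have disjoint interiors, so each point lies in at most two of them. Hence all but at most four of them lie in $ri(e)$. Among these, by symmetry, we count only the zigzags on the side of $L$ to which $u^\perp$ points.

Let such a zigzag start at $p$ with velocity $z$ and end at $p'$ with velocity $z'$. Both $z$ and $-z'$ have positive inner product with $u^\perp$. By Lemma 3.1(i),

$$-z=x+y,\qquad -z'=x'+y',$$

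where $x$ and $y$ maximize $\langle\cdot,z\rangle$ over $\partial h_1(p)$ and $X$, and $x'$ and $y'$ maximize $\langle\cdot,-z'\rangle$ over $\partial h_1(p')$ and $X$. Thus $y=y'$ is the last point of $X$ in direction $u^\perp$. The number $c:=-\langle y,u^\perp\rangle$ is the same for all zigzags under consideration, and

$$\langle x,u^\perp\rangle<c<\langle x',u^\perp\rangle. \tag{4}$$

Consider the set of points of $[p,p']$ at which $h_1$ has a subgradient with $\langle\cdot,u^\perp\rangle\le c$, and the corresponding set for $\ge c$. Both are closed and nonempty, and together they cover the segment. So they intersect. As subdifferentials are convex, there is a point $x''$ on the line $L':=\{\langle\cdot,u^\perp\rangle=c\}$ for which the interval

$$I(x''):=\partial f_1(x'')\cap L$$

meets $[p,p']$.

If $[p,p']\subset ri(I(x''))$, then (∗) applied to $h_1$ gives $x=x'$, contrary to (4). Therefore $[p,p']$ contains an endpoint of $I(x'')$. Along $L'$ the set $\partial f_1$ takes at most $2N+1$ values, so there are at most $4N+2$ such endpoints. Hence there are $\mathcal O(N)$ zigzags.

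**Case 2: Half-turns.** Let the half-turns end at $p_k=o+s_ku$, where $s_1>\dots>s_n>0$, with final velocities $z_1,\dots,z_n$. Between $p_k$ and $p_{k+1}$ the path visits a point of $L$ with coordinate $s'<0$. Lemma 3.1(iii) gives $s_{k+1}-s'\le s_k-s_{k+1}$, so

$$s_{k+1}\le s_k/2. \tag{5}$$

The subpath from $p_k$ to $p_{k+1}$ has a net displacement in direction $-u$, followed by one in direction $u$. It also leaves $L$ and returns. Its velocities therefore lie in no closed half-plane bounded by a line through $0$. Lemma 3.2 yields

$$\|z_{k+1}\|\le(1-\delta)\|z_k\|.$$

Put $\xi_k:=\langle-z_k,u\rangle\le\|z_k\|$. The speed on the subpath is at least $\|z_{k+1}\|$ and its length is at least $s_k-s_{k+1}$. By Lemma 3.1(i),

$$\xi_k(s_k-s_{k+1})\ge H(p_k)-H(p_{k+1})\ge\|z_{k+1}\|(s_k-s_{k+1}).$$

Hence $\xi_k\ge\|z_{k+1}\|>0$ for $k<n$, and

$$\xi_{k+2}\le\|z_{k+2}\|\le(1-\delta)\|z_{k+1}\|\le(1-\delta)\xi_k. \tag{6}$$

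For $1<k<n$ we have $p_k\in ri(e)$. Thus $-z_k\in x_k+X$ for some $x_k$ with $p_k\in\partial f_1(x_k)$. It follows that $\xi_k=\langle u,x_k\rangle+\alpha$, where $\alpha$ is the constant value of $\langle u,\cdot\rangle$ on $X$. By (5) and (6), Lemma 3.3 applies to the even indices $k<n$, taken in reverse order. So $n=\mathcal O(MR\log R)$. □

**Theorem 3.5.** *On every instance of (2), the descent algorithm stops after $\mathcal O(M^3R^3\log R)$ iterations. The implied constant is absolute.*

*Proof.* Each step ends because some $h_i$ ceases to be finite and affine in the direction of the step.

Suppose $i\in\{1,2\}$. The step lies in a polygon of the dual grid of $f_i$ and cannot be prolonged within it. So it arrives at a side of this polygon, which is a dual edge. Intersect each of the at most $2N^2$ dual edges with $\operatorname{dom}H$. If the result is a single point, it is reached at most once. If it is a segment, Theorem 3.4 applies.

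Suppose $i=0$. Then the step arrives at a side of $vB^\circ$. As $\operatorname{dom}H$ is a multiple of $B^\circ$, it equals $vB^\circ$ in this case. A dual edge of $f_2$ meets the boundary of $vB^\circ$ in a segment or in at most two points. This boundary therefore splits into at most $2N^2+R$ segments on which $h_2$ is affine, and Theorem 3.4 applies to each.

Altogether there are $\mathcal O(N^2)\cdot\mathcal O(MR\log R)$ steps. □

The running time bound of Maier (2015, Theorem 4.12) improves accordingly by a factor $MR/\log R$.

## 4 Worst-case instances

Throughout this section $M\ge7$, $R\ge10$ is even, and

$$M':=\lfloor(M-4)/3\rfloor,\qquad R':=\lfloor R/10\rfloor,\qquad R'':=R/2-4R'\ge R',\qquad J:=2M'R'.$$

Points are written as $(\xi,\eta)$. The dual grid of $f_2$ will contain a thin wall of $2(M'R')^2$ almost horizontal edges. The function $f_1$ will steer the descent path through this wall $J$ times.

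### 4.1 The norm

We first note that a bounded part of a dual grid can be translated freely.

**Lemma 4.1.** *Let $\Omega\subset\mathbb R^2$ be compact, $c\in\mathbb R^2$ and $W>0$. For every block norm there are four weighted demand points, of total weight at least $W$, whose median function is affine with gradient $c$ near $\Omega$.*

*Proof.* Let $b^\circ$ be an extreme point of $B^\circ$. If $-d$ lies far enough inside the cone $K(b^\circ)$, then $\gamma(\cdot-d)$ is affine near $\Omega$ with gradient $b^\circ$. Take two linearly independent extreme points and their negatives. Then $c$ is a combination of these four vectors with arbitrarily large positive coefficients. □

Both $f_1$ and $f_2$ are built from the following configuration. Let

$$\kappa(\xi,\eta):=\frac12\sum_{j=0}^{R'-1}\left(\Bigl|\frac{\xi}{2J+2j}-\eta\Bigr|+\Bigl|\frac{\xi}{2J+2j}+\eta\Bigr|\right),$$

$$\mathcal D:=\bigl\{(2iR'+1-2J,\,-1),\ (2(i+1)R'+2J,\,-1)\ \big|\ 0\le i<M'\bigr\},$$

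and $C(x):=\sum_{d\in\mathcal D}\kappa(x-d)$.

**Lemma 4.2.** *There is a rectangle $U=[0,J+1]\times[-\omega,\omega]$ with $\omega>0$ and the following properties.*

*(i) The horizontal and vertical lines through the points of $\mathcal D$ miss $U$.*

*(ii) Exactly $J$ construction lines $\ell_1,\dots,\ell_J$ of $C$ meet $U$, and $(k,0)\in\ell_k$. Within $U$ they meet neither each other nor the vertical sides.*

*(iii) The gradients $g_0,\dots,g_J$ of $C$ on the pieces of $U$, from left to right, satisfy $g_k-g_{k-1}=(c_k,(-1)^k)$ with $0<c_k\le1/(2J)$.*

*Proof.* The lines of positive slope through the points of the first kind meet the axis $\eta=0$ at $\xi=2iR'+1+2j$. These values are $1,3,\dots,J-1$, each occurring once. The lines of negative slope through the points of the second kind meet it at $\xi=2(i+1)R'-2j$, that is, at $2,4,\dots,J$. All other construction lines meet the axis outside $[0,J+1]$. The abscissae of the points of $\mathcal D$ also lie outside this interval. So (i) and (ii) hold for small $\omega$.

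Crossing $\ell_k$ from left to right changes the gradient by $(1/(2J+2j),(-1)^k)$ for the corresponding $j$. This is (iii). □

**Example 4.3.** For $M'=R'=1$ we have $J=2$ and $\mathcal D=\{(-3,-1),(6,-1)\}$. The four construction lines meet the axis at $-7,1,2$ and $10$. Within $U$ the gradient changes by $(1/4,-1)$ and then by $(1/4,1)$.

Now let

$$\nu(\xi,\eta):=\sum_{j=0}^{R''-1}|\eta-j\theta^2\xi|.$$

We fix $\theta>0$ so small that the following hold.

- The slopes $j\theta^2$ differ from the slopes of the construction lines of $\kappa$.
- The lines with these slopes through the points of $\mathcal D$ miss $U$.
- The $M'R''$ lines with these slopes through $(0,i\theta)$, $1\le i\le M'$, cross $U$ from left to right with $|\eta|<\omega$, and are pairwise disjoint for $0<\xi\le J+1$.

For $A>0$, the line $\ell_k$ corresponds to the construction line $\langle n_k,x\rangle=kc_k$ of $C(A\xi,\eta)$, where

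$$n_k:=(Ac_k,(-1)^k).$$

The point of this line closest to the origin is

$$y_k:=\frac{kc_k}{\|n_k\|^2}\,n_k. \tag{7}$$

Its image under $(\xi,\eta)\mapsto(A\xi,\eta)$ tends to $(k,0)$ as $A\to\infty$. We fix $A$ so large that every $y_k$ lies in the interior of $U_A:=\{(\xi,\eta)\mid(A\xi,\eta)\in U\}$.

The norm of our instances is

$$\gamma_\varepsilon(\xi,\eta):=\kappa(A\xi,\eta)+\kappa(\varepsilon\eta,\xi)+\nu(\varepsilon\eta,\xi). \tag{8}$$

For small $\varepsilon>0$ it has the form (1) with $4R'+R''=R/2$ pairwise non-parallel vectors. So it is a block norm with exactly $R$ extreme points.

### 4.2 A wall in the dual grid

**Definition 4.4.** Let $Q$ be a closed axis-parallel rectangle with nonempty interior. A *wall of size $n$ in $Q$* is a set of $n$ dual edges of one median function such that the relative interior of each meets both vertical sides of $Q$. A subpath *crosses $Q$* if it stays in the vertical strip spanned by $Q$ and has one endpoint above and one below $Q$.

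**Lemma 4.5.** *If $f_2$ has a wall of size $n$ in $Q$, then every subpath of a walk that crosses $Q$ contains at least $n$ iterates in $Q$.*

*Proof.* Each edge $e$ of the wall separates the strip, so the subpath meets it at a point $p\in Q$. Suppose that $p$ is interior to a step. Since $h_2$ is affine on the step, $\partial h_2(p)$ lies on a line orthogonal to the step. It also contains an edge orthogonal to $e$. Hence the step runs along the line through $e$.

The subpath stays in the strip and ends off this line, so the step ends on $e\cap Q$. In either case $ri(e)\cap Q$ contains an iterate of the subpath. These sets are disjoint for different $e$. □

The next proof adapts the line arrangement behind Eppstein's zonotope, as described by Rörig et al. (2009, Section 4.1).

**Lemma 4.6.** *Let $Q$ be given. For all sufficiently small $\varepsilon$ and every $W>0$, there is a median function for $\gamma_\varepsilon$ with $3M'+4$ demand points and total weight at least $W$ that has a wall of size $2(M'R')^2$ in $Q$.*

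*Proof.* We have $\gamma_\varepsilon(\xi,\eta)=\gamma'(\varepsilon\eta,\xi)$, where

$$\gamma'(\xi,\eta):=\kappa(\xi,\eta)+\nu(\xi,\eta)+\kappa(A\eta,\xi/\varepsilon).$$

As $\varepsilon\to0$, the construction lines of the last summand become vertical. For $\rho>0$ let

$$f'(x):=\sum_{d\in\mathcal D}\gamma'(x-d)+\rho\sum_{i=1}^{M'}\gamma'\bigl(x-(0,i\theta)\bigr).$$

By Lemma 4.2(i) and the choice of $\theta$, for small $\varepsilon$ the first sum equals $C$ plus an affine function near $U$. Let $c$ be the gradient of this affine function.

The construction lines of the second sum cut each $\ell_k$ in at least $M'R''$ different interior points of $U$. So at least $M'R'$ edges of $f'$ on $\ell_k$ meet the interior of $U$. As $\rho\to0$, their dual edges converge to $c+[g_{k-1},g_k]$. In total we obtain $JM'R'=2(M'R')^2$ different dual edges.

Let $\Lambda$ exceed the width of $Q$, and put $f(\xi,\eta):=\Lambda f'(\varepsilon\eta,\xi)$. This is a median function for $\gamma_\varepsilon$ with $3M'$ demand points. Its dual grid is the image of that of $f'$ under $(\xi,\eta)\mapsto\Lambda(\eta,\varepsilon\xi)$. By Lemma 4.2(iii), the images of the segments $c+[g_{k-1},g_k]$ all join the two vertical sides of one box of width $\Lambda$ and height $\Lambda\varepsilon/2$.

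For small $\varepsilon$ this box is wider and flatter than $Q$. Use Lemma 4.1, with $\Omega=\{(\xi,\eta)\mid(\varepsilon\eta,\xi)\in U\}$, to add four demand points that move the center of the box to the center of $Q$. For small $\rho$ the translated dual edges form a wall in $Q$. □

Multiplying all demand points of a median function $f$ by $\mu>0$ gives the median function $\mu f(\cdot/\mu)$, with conjugate $\mu f^*$. Its dual grid is unchanged. We can therefore keep the wall while making its influence on the values of $H$ arbitrarily small.

### 4.3 Number of iterations

**Theorem 4.7.** *For all $M\ge7$ and even $R\ge10$ there are a block norm with $R$ extreme points and an instance of (2) on which the descent algorithm makes at least*

$$4\left\lfloor\frac{M-4}3\right\rfloor^3\left\lfloor\frac R{10}\right\rfloor^3$$

*iterations.*

*Proof.* Put $p_k:=-\sum_{i=k+1}^Jn_i$ for $0\le k\le J$. Then $p_J=0$, and all $p_k$ have first coordinate in $[-A/2,0]$. The second coordinate is $0$ for even $k$ and $-1$ for odd $k$. Let

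$$Q:=[-A/2-1,\,1]\times[-2/3,\,-1/3].$$

**The first facility.** Place demand points of weight $1$ at $(\xi/A,\eta)$ for $(\xi,\eta)\in\mathcal D$. The first summand of (8) contributes $C(A\xi,\eta)$ to their median function. The construction lines of the other two summands become vertical as $\varepsilon\to0$, so by Lemma 4.2(i) they miss $U_A$ for small $\varepsilon$. Fix such an $\varepsilon$, also small enough for Lemma 4.6.

By Lemma 4.1 we can add four points so that the resulting function $f_1$ has gradient $0$ on the rightmost piece of $U_A$. Its gradients on the pieces of $U_A$ are then $p_0,\dots,p_J$. Hence $\partial f_1(y_k)=[p_{k-1},p_k]$, which gives

$$y_k\in\partial h_1(q)\qquad\text{for all }q\in[p_{k-1},p_k]. \tag{9}$$

Choose $v$ so large that all $p_k$ lie in $vB^\circ$, and put $H_0:=h_0+h_1$.

By (7), $y_k$ is a positive multiple of $n_k=p_k-p_{k-1}$. So there is a curve $\tilde q(\tau)$, $0\le\tau\le\tau^*$, that starts at $0$ and runs from $p_k$ to $p_{k-1}$ with velocity $-y_k$, for $k=J,\dots,1$. By (9), $-\tilde q'(\tau)\in\partial H_0(\tilde q(\tau))$ for almost all $\tau$.

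**The second facility.** Take $f$ from Lemma 4.6 with $W=v$, and let $f_2:=\mu f(\cdot/\mu)$. Both $f_1$ and $f_2$ have at most $M$ demand points, and $H=H_0+\mu f^*$. On $vB^\circ$ the function $f^*$ is finite, and its values differ by at most some constant $\Delta$.

**Comparison of the two curves.** The descent path satisfies $-q'(\tau)\in\partial H(q(\tau))$ for almost all $\tau$, also after termination. Adding the two subgradient inequalities gives

$$\frac{d}{d\tau}\,\frac12\|q-\tilde q\|^2\le\bigl(H(\tilde q)-H(q)\bigr)+\bigl(H_0(q)-H_0(\tilde q)\bigr)=\mu\bigl(f^*(\tilde q)-f^*(q)\bigr)\le\mu\Delta .$$

Both curves start at $0$, and neither $\tau^*$ nor $\Delta$ depends on $\mu$. For small $\mu$ we thus have $\|q(\tau)-\tilde q(\tau)\|\le1/4$ on $[0,\tau^*]$.

While $\tilde q$ runs from $p_k$ to $p_{k-1}$, the descent path therefore crosses $Q$. By Lemma 4.5, each of these $J$ crossings contains $2(M'R')^2$ iterates in $Q$. This gives $4(M'R')^3$ iterations. □

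Theorems 3.5 and 4.7 together yield the following.

**Corollary 4.8.** *For every fixed even $R\ge10$, the maximum number of iterations of the descent algorithm, over all instances and all block norms with $R$ extreme points, is $\Theta(M^3)$.*

A single wall also limits every other way of choosing the directions.

**Theorem 4.9.** *For all $M\ge7$ and even $R\ge10$ there is a block norm with $R$ extreme points that has the following property. For $v=1$ and every $q^0\in B^\circ$ there is an instance in which each walk from $q^0$ to a minimizer of $H$ has at least*

$$2\left\lfloor\frac{M-4}3\right\rfloor^2\left\lfloor\frac R{10}\right\rfloor^2$$

*steps. On one of these instances the hybrid algorithm makes at least this many iterations.*

*Proof.* The largest first coordinate in $B^\circ$ is $a:=\gamma_\varepsilon(1,0)$, which does not depend on $\varepsilon$. The largest second coordinate is $\gamma_\varepsilon(0,1)\ge\kappa(0,1)\ge1$. Apply Lemma 4.6 with $Q=[-a,a]\times[1/3,2/3]$ and $W=2$ to obtain $\varepsilon$ and $f$.

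Reflecting all demand points in the origin replaces $H(q)$ by $H(-q)$. We may therefore assume that the second coordinate of $q^0$ is at most $0$. Let

$$f_1(x):=2\gamma_\varepsilon\bigl(x-(0,-1)\bigr),\qquad f_2:=\mu f(\cdot/\mu).$$

Then $\operatorname{dom}H=B^\circ$, and $H(\xi,\eta)=-\eta+\mu f^*(\xi,\eta)$ there. For small $\mu$ all minimizers lie above $Q$. Every walk from $q^0$ to a minimizer crosses $Q$, and Lemma 4.5 gives the bound.

Now let $q^0$ be the starting point of the hybrid algorithm. Both total weights exceed $v$. So the algorithm either reaches a minimizer or passes a highest point of $B^\circ$ on its tour. In both cases it crosses $Q$. □

This matches the bound $\mathcal O(M^2R^2)$ of Maier (2015, Theorem 4.14).

**Remark 4.10.** Theorem 3.5 cannot be obtained by counting intersecting pairs of faces more carefully. Let $R$ be divisible by $12$, put $R'=R''=R/12$, and use the norm $(\kappa+\nu)(\varepsilon\eta,\xi)+(\kappa+\nu)(\varepsilon\xi,\eta)$. In the coordinates of the proof of Lemma 4.6, the construction lines of the second summand again become vertical, so that proof applies unchanged. It gives a horizontal wall for $f_2$ and, by symmetry, a vertical wall for $f_1$ in the same square. For large $v$, the two grids then have $\Omega(M^4R^4)$ crossing points inside $vB^\circ$.

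## 5 Conclusion and Future Research

For $M\ge7$ and even $R\ge10$, the worst-case number of iterations of the descent algorithm lies between $\Omega(M^3R^3)$ and $\mathcal O(M^3R^3\log R)$, and that of the hybrid algorithm is $\Theta(M^2R^2)$. The zigzagging that motivated the hybrid algorithm therefore does occur, although it costs less than was estimated. To get below order $M^2R^2$, a method has to skip faces of the grids or choose its starting point from the demand data.

Three questions remain open.

1. We do not know whether the factor $\log R$ is needed. It enters only through the half-turns in Theorem 3.4.
2. Our lower bounds do not cover $R\in\{4,6,8\}$.
3. Our norms depend on $M$ and have nearly parallel fundamental directions. For a single fixed norm, Theorem 3.5 gives $\mathcal O(M^3)$ iterations, and the true order may be smaller.
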